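# A short proof of minimax optimality in functional linear models with second order stationary regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regression of a scalar response on a random function whose covariance operator is diagonal in the trigonometric basis. Johannes (2009) showed that a thresholded orthogonal series estimator of the slope is minimax rate optimal, for general weighted risks, ellipsoids and eigenvalue sequences. We give a short, self-contained proof of both halves of this theorem. The lower bound follows from the inequality $\tanh^2x\le x\tanh x$, and the upper bound from one estimate for a ratio of two sample means. The argument doubles the constant in the lower bound and reduces the required moments from sixteen to four, which is best possible. Finitely and infinitely smoothing covariance operators serve as illustrations.

*Keywords:* Functional linear model, Orthogonal series estimation, Minimax theory, Bayes risk, Fourth moments.

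## 1 Introduction

When a real response $Y$ is to be explained by a curve $X$, such as a spectrum or a price path, a standard tool is the functional linear model (see Ramsay and Silverman (2005))

$$Y=\int_0^1\beta(t)X(t)\,dt+\sigma\epsilon,\qquad\sigma>0.\tag{1.1}$$

Here $X$ is a centered random element of $L^2[0,1]$ with $\mathbb E\|X\|^2<\infty$ and covariance operator $T$. The error $\epsilon$ is centered, has variance one and is uncorrelated with $X$. The slope $\beta$ is to be recovered from $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$.

Since $\mathbb E[YX]=T\beta$ and $T$ is compact, the problem is ill-posed. Regularization by splines is studied in Cardot, Ferraty and Sarda (2003) and Crambes, Kneip and Sarda (2009), and by principal components or Tikhonov's method in Hall and Horowitz (2007). If the eigenfunctions $\psi_j$ of $T$ are known, one can estimate each coefficient separately. Johannes (2009) considers

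$$\widehat\beta:=\sum_{j=1}^m\frac{\widehat g_j}{\widehat\lambda_j}\,\mathbf 1\{\widehat\lambda_j\ge\alpha\}\,\psi_j,\qquad
\widehat g_j:=\frac1n\sum_{i=1}^nY_i\langle X_i,\psi_j\rangle,\qquad
\widehat\lambda_j:=\frac1n\sum_{i=1}^n\langle X_i,\psi_j\rangle^2,\tag{1.2}$$

with a dimension $m$ and a threshold $\alpha>0$. His main result consists of a minimax lower bound and a matching upper bound for $\widehat\beta$ (his Theorems 3.2 and 3.3). Comte and Johannes (2010) quote both as the benchmark for adaptive estimation. Cardot and Johannes (2010) treat unknown eigenfunctions. They use the same lower bound technique, and their upper bound, for a different estimator, again requires at least sixteen moments. We know of no proof simpler than the original one.

In this paper we replace the probabilistic part of both proofs.

For the lower bound, the original argument passes from the Kullback–Leibler divergence to the Hellinger distance, then to the Hellinger affinity, then to a two-point risk inequality, and finally pairs the vertices of a cube. We keep the cube but compare no distributions. The posterior mean of one sign is a hyperbolic tangent, and its second moment is bounded in the single line (A.1).

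For the upper bound, the original argument introduces a randomly thresholded version of $\beta$ and expands $1/\widehat\lambda_j$ around its population value. It then controls fourth and eighth moments of empirical averages by a Rosenthal-type inequality. This expansion also pays for large values of $\widehat\lambda_j$, which do no harm. We distinguish only whether $\widehat\lambda_j$ is at least half its mean. If it is, a variance computation suffices. The other case is exponentially unlikely because $\widehat\lambda_j$ averages nonnegative terms, and there the Cauchy–Schwarz inequality suffices. The intermediate function, the expansion and the moment inequality are no longer needed.

The ingredients are classical, and our contribution is their use for this theorem. Cubes of alternatives go back to Assouad (1983), and coordinatewise Bayes bounds appear in Donoho, Liu and MacGibbon (1990). For the hyperbolic tangent as posterior mean see Casella and Strawderman (1981) and Guo, Shamai and Verdú (2005). Splitting according to the size of an estimated denominator is familiar from deconvolution (cf. Neumann (1997)). The lower tail bound, which we reprove, is a case of an inequality of Maurer (2003). Oliveira (2016) and Mourtada (2022) use such one-sided bounds to analyze least squares under weak moment conditions.

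Section 2 fixes the assumptions and records a necessary correction concerning stationarity. Section 3 states the two bounds and Section 4 illustrates them. The proofs are in the Appendix.

## 2 Notations and basic assumptions

**Second order stationarity.** Let $\psi_1\equiv1$, $\psi_{2k}(t)=\sqrt2\cos(2\pi kt)$ and $\psi_{2k+1}(t)=\sqrt2\sin(2\pi kt)$. We write $f_j:=\langle f,\psi_j\rangle$ for the coefficients of a slope or an estimator $f$, and put

$$Z_j:=\langle X,\psi_j\rangle,\qquad Z_{ij}:=\langle X_i,\psi_j\rangle,\qquad\lambda_j:=\mathbb EZ_j^2.$$

Throughout Johannes (2009), the eigenvalues associated with $X$ are those in the relation

$$T\psi_j=\lambda_j\psi_j,\qquad j\ge1.\tag{2.1}$$

His Proposition A.1 deduces (2.1) from stationarity, that is, from $\operatorname{cov}(X(s),X(t))=c(s-t)$. That deduction requires $c$ to be 1-periodic, a hypothesis which Comte and Johannes (2010) add. We therefore state (2.1) as an explicit assumption of the upper bound. It cannot be omitted: by Proposition A.1 below, $\widehat\beta$ is inconsistent whenever (2.1) fails, and Remark A.1 gives a stationary example. Stationarity plays no other role.

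**Minimal regularity conditions.** For a positive sequence $w$ let $\|f\|_w^2:=\sum_jw_jf_j^2$. Three such sequences $\omega,\gamma,\upsilon$ describe the problem. The loss is $\|\cdot\|_\omega^2$. The slope lies in $\mathcal F_\gamma^\rho:=\{f:\|f\|_\gamma^2\le\rho\}$ with $\rho>0$. For some $d\ge1$, the sequence $(\lambda_j)$ lies in

$$\mathcal S_\upsilon^d:=\{(\lambda_j):\ \upsilon_j/d\le\lambda_j\le d\,\upsilon_j\text{ for all }j\}.$$

**Assumption 2.1.** *We have $\omega_1=\gamma_1=\upsilon_1=1$ and $\Lambda:=\sum_j\upsilon_j<\infty$. The sequences $(1/\gamma_j)$, $(\omega_j/\gamma_j)$ and $(\upsilon_j)$ are nonincreasing.*

The orders of the squared bias and of the variance in dimension $m$ are

$$B_m:=\frac{\omega_m}{\gamma_m},\qquad V_m:=\frac1n\sum_{j=1}^m\frac{\omega_j}{\upsilon_j}.$$

**Moment assumptions.** For a real random variable $W$ write $\|W\|_q:=(\mathbb E|W|^q)^{1/q}$. The upper bound assumes that, for some $\kappa\ge1$,

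$$\mathbb E\epsilon^4\le\kappa\qquad\text{and}\qquad\mathbb EZ_j^4\le\kappa\lambda_j^2\quad\text{for all }j.\tag{2.2}$$

It requires no independence among $\epsilon,Z_1,Z_2,\dots$

## 3 Optimality in the general case

We state each bound first for an arbitrary dimension. We then specialize to the choice in Johannes (2009), a dimension $m_*$ such that for some $\Delta\ge1$

$$1/\Delta\le V_{m_*}/B_{m_*}\le\Delta,\qquad\delta_n^*:=B_{m_*}.\tag{3.1}$$

**The lower bound.** This bound involves only the variances $\lambda_j$ and does not use (2.1).

**Theorem 3.1.** *Consider an $n$-sample from (1.1) in which $\epsilon\sim\mathcal N(0,1)$ is independent of $X$. Let $(\lambda_j)\in\mathcal S_\upsilon^d$ and let Assumption 2.1 hold. Then for every estimator $\breve\beta$ and every $m\ge1$,*

$$\sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\breve\beta-\beta\|_\omega^2\ge\frac12\min\Big(\frac{\sigma^2}{2d}V_m,\ \rho B_m\Big).\tag{3.2}$$

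*In particular, under (3.1),*

$$\sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\breve\beta-\beta\|_\omega^2\ge\frac1{2\Delta}\min\Big(\frac{\sigma^2}{2d},\frac\rho\Delta\Big)\max(\delta_n^*,1/n).\tag{3.3}$$

**Remark 3.1.** Theorem 3.2 of Johannes (2009) is (3.3) with $1/(4\Delta)$ in place of $1/(2\Delta)$. □

**The upper bound.** The estimator (1.2) attains this rate for every sample size.

**Theorem 3.2.** *Consider an $n$-sample from (1.1) satisfying (2.1) and (2.2). Let $(\lambda_j)\in\mathcal S_\upsilon^d$, let Assumption 2.1 hold and put $K:=\rho d\Lambda+\sigma^2$. Then for every $m\ge1$ and $0<\alpha\le\upsilon_m/(2d)$,*

$$\sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\widehat\beta-\beta\|_\omega^2\le2^{11}\kappa^{5/2}K\Big(d+\frac1{n\alpha}\Big)V_m+\rho B_{m+1}.\tag{3.4}$$

*In particular, under (3.1), the choice $m=m_*$ and $\alpha=n^{-1}\min\big(1,\gamma_{m_*}/(2d\Delta)\big)$ gives*

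$$\sup_{\beta\in\mathcal F_\gamma^\rho}\mathbb E\|\widehat\beta-\beta\|_\omega^2\le2^{13}\,d\,\Delta^2\,\kappa^{5/2}\,K\,\delta_n^*.\tag{3.5}$$

**Remark 3.2.** Theorem 3.3 of Johannes (2009) concerns the same $m$ and $\alpha$. It assumes that the moments of order $4k$ of $\epsilon$ and of all $Z_j/\sqrt{\lambda_j}$ are at most $\eta$, for some $k\ge4$, and it bounds the risk by $Cd^5\Delta^3\eta K\max(\delta_n^*,1/n)$. Under that assumption, Jensen's inequality gives (2.2) with $\kappa=\eta^{1/k}$, and then $\kappa^{5/2}\le\eta$. Thus (3.5) implies that theorem, including its dependence on every parameter. □

**Remark 3.3.** No order $q<4$ can replace four in (2.2). Take $\upsilon_j=j^{-2}$, $\omega_j=j^{-4}$, $\gamma\equiv1$ and $m_*=\lceil n^{1/4}\rceil$, so that $\Delta$ is bounded and $\delta_n^*\le1/n$. Let the $Z_j$ be independent, and Gaussian for $j\ge2$. Let $Z_1$ have variance one, a finite $q$-th moment and an infinite fourth moment. Put $\beta=0$ and $\epsilon=rZ_1$ with an independent uniform sign $r$. By the strong law of large numbers,

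$$\mathbb E[n\widehat\beta_1^2\mid X_1,\dots,X_n]=\frac{\sigma^2\mathbf 1\{\widehat\lambda_1\ge\alpha\}}{\widehat\lambda_1^2}\cdot\frac1n\sum_iZ_{i1}^4\longrightarrow\infty\quad\text{a.s.}$$

By Fatou's lemma the risk is not $O(1/n)$. □

## 4 Mean prediction error and derivative estimation

Let $\gamma_j=j^{2p}$ with $p\ge0$, so that $\mathcal F_\gamma^\rho$ is a periodic Sobolev ellipsoid. Under (2.1), the prediction loss $\langle Tf,f\rangle$ is within a factor $d$ of $\|f\|_\upsilon^2$, so it corresponds to $\omega=\upsilon$. The weights $\omega_j=j^{2s}$, $0\le s\le p$, give the Sobolev loss. For integer $s$ it is equivalent to $\|f\|^2+\|f^{(s)}\|^2$ on the periodic Sobolev space.

We consider the polynomial case $\upsilon_j=j^{-2a}$, $a>1/2$, and the exponential case $\upsilon_j=\exp(-j^{2a})$, $j\ge2$, $a>0$. The theorems recover the rates found by Johannes (2009).

**Proposition 4.1.** *Under the assumptions of Theorem 3.1 the following rates are lower bounds, up to constants. Under those of Theorem 3.2 they are attained by $\widehat\beta$ with $\alpha=1/(2dn)$.*

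| Loss | Polynomial case | Exponential case |
|---|---|---|
| Prediction | $n^{-(2p+2a)/(2p+2a+1)}$ | $n^{-1}(\log n)^{1/(2a)}$ |
| Sobolev, order $s$ | $n^{-(2p-2s)/(2p+2a+1)}$ | $(\log n)^{-(p-s)/a}$ |

*In the polynomial case one takes $m=\lfloor n^{1/(2p+2a+1)}\rfloor$. In the exponential case one takes $m=m_\tau:=\lfloor(\tau\log n)^{1/(2a)}\rfloor$, with $\tau=1$ for prediction and $\tau=1/2$ for the Sobolev loss.*

## A Appendix

The first proposition explains hypothesis (2.1). The proofs of the theorems do not use it.

**Proposition A.1.**

*(i) For a stationary regressor, (2.1) holds if and only if $c(s)=c(s-1)$ for almost all $s\in[0,1]$.*

*(ii) If (2.1) fails, then for some $\beta\in\mathcal F_\gamma^\rho$ we have $\liminf\mathbb E\|\widehat\beta-\beta\|_\omega^2>0$ whenever $n,m\to\infty$ and $\alpha\to0$.*

*Proof.* (i) The function $T\psi_1(s)=\int_{s-1}^sc(u)\,du$ is constant only if $c(s)=c(s-1)$ almost everywhere. Conversely, under that condition $T$ is convolution on the circle with an even function. It therefore multiplies $\cos(2\pi k\,\cdot)$ and $\sin(2\pi k\,\cdot)$ by $\int_0^1c(u)\cos(2\pi ku)\,du$.

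(ii) Choose $j\ne l$ with $\langle T\psi_l,\psi_j\rangle\ne0$, which forces $\lambda_j>0$. Let $\beta=(\rho/\gamma_l)^{1/2}\psi_l$. Then $\beta_j=0$, while $\widehat\beta_j\to\langle T\beta,\psi_j\rangle/\lambda_j\ne0$ almost surely. Fatou's lemma gives the claim. □

**Remark A.1.** Let $\mu_1=1$ and $\mu_{2k}=\mu_{2k+1}=k^{-2}$. With independent standard normal variables $\xi_j,\xi',\xi''$, put

$$X(t)=\sum_j\sqrt{\mu_j}\,\xi_j\psi_j(t)+\xi'\cos\pi t+\xi''\sin\pi t.$$

This Gaussian process is stationary with $c(s)-c(s-1)=2\cos\pi s$, so $\widehat\beta$ is inconsistent. Yet the eigenvalues of $T$ are of order $j^{-2}$, since $T$ is a positive rank two perturbation of $\operatorname{diag}(\mu_j)$. So are the variances $\lambda_j$, since $\cos\pi t$ and $\sin\pi t$ have Fourier coefficients $O(1/j)$. □

### A.1 Proofs of Section 3

**Proof of the lower bound.**

*Proof of Theorem 3.1.* Put $\zeta:=\min\big(\sigma^2/(2d),\rho B_m/V_m\big)$ and $b_j:=(\zeta/(n\upsilon_j))^{1/2}$. Draw the slope at random as $\beta=\sum_{j\le m}\theta_jb_j\psi_j$, where the $\theta_j$ are independent uniform signs, independent of the regressors and errors. Since $(B_j)$ is nonincreasing, $\|\beta\|_\gamma^2=\sum_{j\le m}\omega_jb_j^2/B_j\le\zeta V_m/B_m\le\rho$. Hence the maximal risk is at least the risk averaged over the signs. In this proof $\mathbb E$ includes that average.

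Fix $j\le m$ and set

$$a_i:=b_jZ_{ij}/\sigma,\qquad U_i:=\theta_ja_i+\epsilon_i,\qquad L:=\sum_{i=1}^na_iU_i.$$

Let $\mathcal G$ be generated by all $X_i$, all $U_i$ and the signs $\theta_l$, $l\ne j$. As $Y_i=\sigma U_i+\sum_{l\le m,\,l\ne j}\theta_lb_lZ_{il}$, the estimator $\breve\beta$ is $\mathcal G$-measurable.

Given the regressors and the signs, the Gaussian likelihood of $(U_i)$ depends on $\theta_j$ only through the factor $e^{\theta_jL}$. Bayes' formula therefore gives $\mathbb E[\theta_j\mid\mathcal G]=\tanh L$. Since $L$ is integrable and $\mathcal G$-measurable,

$$\mathbb E\tanh^2L\le\mathbb E[L\tanh L]=\mathbb E[L\theta_j]=\sum_{i=1}^n\mathbb Ea_i^2=\frac{\zeta\lambda_j}{\sigma^2\upsilon_j}\le\frac12.\tag{A.1}$$

The conditional mean minimizes the mean squared error, so

$$\mathbb E(\breve\beta_j-\theta_jb_j)^2\ge b_j^2\,(1-\mathbb E\tanh^2L)\ge b_j^2/2.$$

Summing with weights $\omega_j$ gives $\mathbb E\|\breve\beta-\beta\|_\omega^2\ge\zeta V_m/2$, which is (3.2). For (3.3), insert $B_{m_*}\ge V_{m_*}/\Delta$ and then $V_{m_*}\ge\max(\delta_n^*/\Delta,1/n)$. □

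**Proof of the upper bound.**

*Proof of Theorem 3.2.* Let $\beta\in\mathcal F_\gamma^\rho$. Then $\|\beta\|^2\le\rho$, so $Y^2\le2\rho\sum_jZ_j^2+2\sigma^2\epsilon^2$. The triangle inequality and (2.2) give $\|Y\|_4^2=\|Y^2\|_2\le2\sqrt\kappa\,K$.

By (2.1) we have $\mathbb E[YZ_j]=\lambda_j\beta_j$. For $j\le m$ we also have $\alpha\le\lambda_j/2$, so Lemma A.2 below applies to the pair $(Y,Z_j)$. As $\lambda_j\ge\upsilon_j/d$ and $\upsilon_j\le1$, it yields

$$\mathbb E(\widehat\beta_j-\beta_j)^2\le2^{11}\kappa^{5/2}K\Big(d+\frac1{n\alpha}\Big)\frac1{n\upsilon_j}.$$

Summing with weights $\omega_j$ and adding $\sum_{j>m}\omega_j\beta_j^2\le\rho B_{m+1}$ proves (3.4).

Under (3.1) we have $\gamma_{m_*}/(n\upsilon_{m_*})\le V_{m_*}/B_{m_*}\le\Delta$, so the stated threshold is at most $\upsilon_{m_*}/(2d)$. Moreover $1/(n\alpha)\le2d\Delta$, $V_{m_*}\le\Delta\delta_n^*$ and $\rho B_{m_*+1}\le K\delta_n^*$. This gives (3.5). □

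**Technical assertion.** The one lemma we need concerns two real random variables and assumes no regression model.

**Lemma A.2.** *Let $(Y_i,Z_i)$, $i\le n$, be independent copies of a real pair $(Y,Z)$ with $\|Y\|_4<\infty$, $\lambda:=\mathbb EZ^2\in(0,\infty)$ and $\mathbb EZ^4\le\kappa\lambda^2$. For $0<\alpha\le\lambda/2$ put*

$$b:=\frac{\mathbb E[YZ]}\lambda,\qquad\widehat g:=\frac1n\sum_iY_iZ_i,\qquad\widehat\lambda:=\frac1n\sum_iZ_i^2,\qquad\widehat b:=\frac{\widehat g}{\widehat\lambda}\,\mathbf 1\{\widehat\lambda\ge\alpha\}.$$

*Then*

$$\mathbb E(\widehat b-b)^2\le2^{10}\kappa^2\|Y\|_4^2\Big(\frac1{n\lambda}+\frac1{n^2\alpha}\Big).$$

*Proof.* Note that $\kappa\ge1$ and $|b|\le\|Y\|_4/\sqrt\lambda$. Let $A:=\{\widehat\lambda<\lambda/2\}$.

Outside $A$ the threshold is passed, so $|\widehat b-b|\le2|\widehat g-b\widehat\lambda|/\lambda$. Here $\widehat g-b\widehat\lambda$ is the mean of $n$ independent copies of the centered variable $YZ-bZ^2$, and

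$$\|YZ-bZ^2\|_2\le\|Y\|_4\|Z\|_4+|b|\,\|Z\|_4^2\le2\sqrt{\kappa\lambda}\,\|Y\|_4.$$

Therefore

$$\mathbb E[(\widehat b-b)^2\mathbf 1_{A^c}]\le\frac{16\kappa\|Y\|_4^2}{n\lambda}.\tag{A.2}$$

On the whole sample space, the Cauchy–Schwarz inequality gives $\widehat b^2\le(n\alpha)^{-1}\sum_iY_i^2$. Thus $\|\widehat b\|_4$, like $|b|$, is at most $\|Y\|_4/\sqrt\alpha$, and

$$\mathbb E[(\widehat b-b)^2\mathbf 1_A]\le\|\widehat b-b\|_4^2\,P(A)^{1/2}\le\frac{4\|Y\|_4^2}\alpha\,P(A)^{1/2}.\tag{A.3}$$

Finally, use Markov's inequality and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. With $t=1/(2\kappa)$,

$$P(A)\le\big(e^{t/2}\,\mathbb Ee^{-tZ^2/\lambda}\big)^n\le e^{n(-t/2+\kappa t^2/2)}=e^{-n/(8\kappa)}.$$

Since $e^{-x}\le x^{-2}$ for $x>0$, we get $P(A)^{1/2}\le(16\kappa/n)^2$. Adding (A.2) and (A.3) completes the proof. □

### A.2 Proofs of Section 4

*Proof of Proposition 4.1.* Let $n$ be large. Up to constants, (3.2) gives the lower bound $\min(V_m,B_m)$ for every $m$. With $\alpha=1/(2dn)$, (3.4) gives the upper bound $V_m+B_{m+1}$ whenever $\upsilon_m\ge1/n$. All the stated dimensions satisfy this condition.

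In the polynomial case, prediction corresponds to $s=-a$. We have $B_m=m^{2s-2p}$ and $V_m\asymp m^{2s+2a+1}/n$. At the stated dimension both have the claimed order.

In the exponential case, $\upsilon_{m_\tau+1}<n^{-\tau}\le\upsilon_{m_\tau}=n^{-\tau+o(1)}$. For prediction we have $V_m=m/n$, $B_{m_1+1}\le1/n$ and $B_{m_{1/2}}=n^{-1/2+o(1)}$. Hence $m_1$ gives the upper bound and $m_{1/2}$ the lower bound. For the Sobolev loss we have $B_{m_\tau}\asymp(\log n)^{-(p-s)/a}$ and $V_{m_\tau}=n^{\tau-1+o(1)}$. Hence $m_{1/2}$ gives the upper bound and $m_2$ the lower bound. □
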